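# Support recovery and inverse problems with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression with $n$ observations and $k$ active covariates out of $p$, an unknown noise level $\sigma$ can make adaptive prediction exponentially harder when $k\log(p/k)\gg n$. We show that no such barrier exists for exact support recovery. For every fixed design, any selector that uses $\sigma$ can be converted into one that does not. The new error probability exceeds by at most $\delta$ the worst error probability of the original selector over the noise levels in $[\sigma,(1+\delta)\sigma]$. This requires $n$ large, $k\le c(\delta)n$ and a very crude lower bound on $\sigma$, but no condition on $p$.

The result follows from a comparison of experiments. Suppose that, at these noise levels, some known-variance procedure finds with high probability a subspace of dimension $o(n)$ within squared distance $o(\sqrt n)\sigma^2$ of the mean. Then the known-variance experiment can be simulated in total variation, at a noise level $(1+o(1))\sigma$. Neither order can be relaxed.

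We also treat losses given by an arbitrary seminorm of the mean, with $\sigma$ in a known but very wide range. A procedure that beats the raw data by a constant factor, at noise levels comparable to $\sigma$, loses at most a constant factor and a logarithmic remainder. All the reductions use the original procedure as a black box.

## 1. Introduction

We consider the linear regression model
$$
Y=f+\varepsilon,\qquad f=\mathbf X\beta_0,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),
$$
where $\mathbf X$ is a fixed $n\times p$ matrix. We write $\mathbb P_{f,\sigma}$ for the law of $Y$. Nothing is assumed about $\mathbf X$, and $p$ may be much larger than $n$.

The survey of Giraud, Huet and Verzelen [15] asks whether guarantees obtained with known variance survive when the variance is unknown. For prediction, adaptation to both the sparsity $k$ and the variance is possible when $2k\log(p/k)<n$. Far beyond this boundary, there are designs on which the risk of an adaptive estimator is exponential in $k\log(p/k)/n$, and on which $\sigma$ cannot be estimated consistently [15, Propositions 2.2 and 2.3], [25]. The survey leaves its two other objectives, the estimation of the support and of $\beta_0$ itself, largely open [15, Section 4.4]. They are the subject of this paper.

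### 1.1. Statistical objectives

We start from an arbitrary procedure that takes the noise level as an input. Our aim is to remove this input and keep the performance. A tolerance $\delta>0$ is fixed, and a bound $\sigma_-\le\sigma$ is given. This bound may be off by a factor doubly exponential in $n$.

**Support estimation.** Suppose that a selector has error probability at most $\eta$ at $\beta_0$, for the noise levels in $[\sigma,(1+\delta)\sigma]$. Theorem 4.1 gives a selector that does not use $\sigma$ and has error probability at most $\eta+\delta$, provided that $n$ is large and $\|\beta_0\|_0\le c(\delta)n$. Consistency is preserved up to $\|\beta_0\|_0\le(1-\delta)n$. These statements hold for every design, ultra-high-dimensional ones included.

**Arbitrary decision problems.** Suppose that, at the same noise levels, a known-variance procedure returns with high probability a subspace of dimension at most $d$ within squared distance of order $b\sigma^2$ of $f$. If $d=o(n)$ and $b=o(\sqrt n)$, Theorem 3.1 builds from $Y$ a new observation of $f$ together with its noise level. The error in total variation and the relative increase of the noise both vanish. Every known-variance test, estimator or confidence set can then be applied to the new observation.

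**Inverse problem.** Theorem 5.1 needs no such subspace. It treats any loss that is a seminorm of $\widehat f-f$, and hence any norm of $\widehat\beta-\beta_0$ when $\mathbf X$ is injective. It requires a crude upper bound on $\sigma$ as well, and a procedure that beats the estimator $Y$ by a constant factor at noise levels comparable to $\sigma$. The price is then a constant factor and a logarithmic remainder.

### 1.2. Approaches

Three lines of earlier work are close to ours.

1. **Specific procedures.** The square-root and scaled Lasso [3, 23] estimate $\beta_0$ without knowing $\sigma$. Support recovery with unknown variance has been proved under coherence or irrepresentability conditions [6, 9] and for random designs [19]. LinSelect [2] accepts arbitrary estimators, but it targets prediction and charges each subspace a complexity weight, of order $\log p$ per variable. We know of no earlier result on support recovery that covers every design and every selector.

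2. **Variance estimation and comparison of experiments.** Sun and Zhang [23] estimate $\sigma$ efficiently when $k\log p=o(\sqrt n)$, under a design condition. The closest precursor of Theorem 3.1 is the refitted cross-validation of Fan, Guo and Hao [13], who showed that sure screening [14] leads to efficient variance estimation. Their method splits an i.i.d. sample and needs a screening rule that already works on each half. Here the design is fixed, and the screening rule may itself require $\sigma$. Carter [8] compares experiments with unknown variance for smooth regression functions.

3. **Injected noise.** Adding Gaussian noise to create a validation sample is classical [5, 20, 21], also with an estimated variance [22]. The conditional law in Lemma A.1 underlies data fission with unknown covariance [12, 18]. Tachella, Davies and Jacques [24] obtain a conservative noise level from the divergence of a denoiser, for quadratic loss and at the population level.

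Our main device is a one-sided test of a candidate noise level, based on the injected noise. Its error bound holds in finite samples for every data-dependent subspace, with no complexity weight. This is why $p$ does not appear.

### 1.3. Organization of the paper

Section 2 shows what a general reduction cannot achieve. Section 3 describes the generic scheme. Sections 4 and 5 deal with support estimation and with the inverse problem, and Section 6 with other settings. The proofs are in the appendices.

Throughout, $\delta\in(0,1/2]$ and $\alpha=\sqrt\delta$. The positive constants $c,C$ depend on $\delta$ only and may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projector onto $V$, and $\Phi$ for the standard normal distribution function. The letters $Z,Z',Z_i,\dots$ denote standard Gaussian vectors of $\mathbb R^n$, independent of $Y$ and of each other.

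## 2. Theoretical limits

### 2.1. Known-variance procedures

A *procedure* is a measurable map $\mathcal D(y,s)$ of a data vector $y$ and a declared noise level $s$. It may be randomized, in which case each call uses fresh randomness. We only assume something about $\mathcal D(Y,s)$ under $\mathbb P_{f,s}$, that is, when the declared level is correct.

A guarantee at the single level $s=\sigma$ cannot be transferred, since a procedure could read $f$ from the digits of $s$. We therefore ask that it hold on the window
$$
I_\sigma=[\sigma,(1+\delta)\sigma].
$$
The usual guarantees are of this kind, because they depend on $(\beta_0,\sigma)$ through conditions such as $\min_{j\in\operatorname{supp}\beta_0}|\beta_{0,j}|\ge a\sigma$.

We also give ourselves a number $\sigma_->0$ such that
$$
\sigma_-\le\sigma\le\sigma_-\exp(e^{cn}).\tag{R}
$$
Corollary 4.2 dispenses with it.

### 2.2. What the variance reveals

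With known variance, $\|f\|^2$ can be estimated from $\|Y\|^2-n\sigma^2$. This is why detection boundaries depend on whether $\sigma$ is known [17, 25]. The same mechanism limits what can be proved for general selectors.

**Proposition 2.1.** *Let $\mathbf X=I_n$, $z>0$ and $k\le n$ with $k/n\to\gamma\in(0,1]$. For $n$ large, there are a selector $\widehat{\mathcal J}(y,s)$ and a set $\Theta_n$ of pairs $(\beta_0,\sigma)$, with $\|\beta_0\|_0\le k$, $\|\beta_0\|^2\le3z\sqrt n$ and $1\le\sigma\le2$, such that for every $\delta$,*
$$
\limsup_n\ \sup_{\Theta_n}\ \sup_{s\in I_\sigma}\mathbb P_{f,s}\big(\widehat{\mathcal J}(Y,s)\ne\operatorname{supp}\beta_0\big)\le\Phi\big(-z/(1+\delta)^2\big).
$$
*In contrast, every selector $\widetilde{\mathcal J}$ that does not use $\sigma$ satisfies*
$$
\liminf_n\ \sup_{\Theta_n}\mathbb P_{f,\sigma}\big(\widetilde{\mathcal J}\ne\operatorname{supp}\beta_0\big)\ge\Phi\big(-z\sqrt{1-\gamma}\big).
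$$

Taking $\delta$ small shows that error probabilities cannot be preserved in general unless $k=o(n)$. Taking $\gamma=1$ and $z$ large shows that consistency cannot be preserved in general when $k/n\to1$. Theorem 4.1 reaches both limits.

## 3. A generic scheme

### 3.1. Screening procedures

**Definition.** Let $\widehat V(y,s)$ be a procedure whose values are linear subspaces of $\mathbb R^n$ of dimension at most $d$. It *screens $(f,\sigma)$ with parameters $(d,b,\eta)$* if
$$
\mathbb P_{f,s}\big(\operatorname{dist}^2(f,\widehat V(Y,s))>b\,s^2\big)\le\eta\qquad\text{for all }s\in I_\sigma .
$$

A rule that keeps $d$ covariates, among them all the active ones, gives $b=0$. An estimator of $f$ with squared error at most $bs^2$ gives $d=1$, by taking its span. The definition also covers rules that keep the strong covariates and miss the weak ones. The number of subspaces that $\widehat V$ can return is not restricted.

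A *perturbed call at level $s$* to a procedure $\mathcal D$, on the input $y$, is the evaluation of
$$
\mathcal D\big(y+\alpha sZ,\ s\sqrt{1+\delta}\big).
$$
If $y$ has noise level $s$, the level declared in this call is correct.

### 3.2. Description of the scheme

The scheme uses $Y$, $\delta$, $\sigma_-$ and calls to $\widehat V$. It does not use $d$, $b$ or $\eta$. Let $\mathbb G=\{e^{i/\sqrt n}:i\in\mathbb Z\}$.

**Step 1: locating the noise level.** Go through the points $s\ge\sigma_-$ of $\mathbb G$ in increasing order. At each of them, make a perturbed call at level $s$ on the input $Y$. Let $U=Y+\alpha sZ$ be the perturbed data and $V$ the output. Let $P$ be the projector onto $(V+\mathbb RU)^\perp$, and let $m$ be its rank. *Accept* $s$ if
$$
(1+\delta)\,\|PZ\|^2\le m.\tag{1}
$$
Let $\widehat\sigma$ be the first $s$ that is accepted or exceeds $\|Y\|$.

When $k\log p\gg n$, a sparse model can fit most of the noise, so a small residual says little about $\sigma$. The test (1) looks instead at the injected noise. The procedure sees only $U$. Given $U$, the vector $Z$ still has variance $\sigma^2/(\sigma^2+\delta s^2)$ in every direction, and this exceeds $1/(1+\delta)$ when $s<\sigma$. No choice of $V$ can reduce this variance.

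**Step 2: estimating the energy of the noise.** Put $s=\widehat\sigma$. Make two new perturbed calls at level $s$, with perturbations $Z,Z'$ and outputs $V,V'$. Set
$$
H=Y-\frac s\alpha Z,\qquad H'=Y-\frac s\alpha Z',\qquad \widehat f=\Pi_VH,\qquad \widehat f\,'=\Pi_{V'}H',
$$
$$
\widehat T=\|Y-\widehat f\,'\|^2-\|H-\widehat f\,'\|^2+\|H-\widehat f\|^2+s^2(1+\delta^{-1})\dim V.\tag{2}
$$
The last two terms estimate $\|H-f\|^2$. The first two estimate $\|Y-f\|^2-\|H-f\|^2$.

**Step 3: producing data with a known noise level.** Draw independently $G$ uniform on $[1,2]$, $Q\sim\chi^2_n$, and $S$ uniform on the unit sphere. Return
$$
\widetilde\sigma^2=\frac{\widehat T}{n}\exp\big(n^{-1/3}G\big),\qquad
\widetilde Y=Y+\big(\widetilde\sigma^2Q-\widehat T\big)_+^{1/2}\,S.\tag{3}
$$
If $\widehat T\le0$, return $(\widetilde Y,\widetilde\sigma)=(Y,\sigma_-)$.

The scheme needs at most $4+\sqrt n\log_+(\|Y\|/\sigma_-)$ calls to $\widehat V$, and one orthogonal projection per call.

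### 3.3. Guarantees

**Theorem 3.1 (Simulation of the known-variance experiment).** *Assume (R), and assume that $\widehat V$ screens $(f,\sigma)$ with parameters $(d,b,\eta)$. Put*
$$
\Delta=\sqrt{\frac dn}+\frac b{\sqrt n}+\eta^{c}+n^{-1/6}.
$$
*Under $\mathbb P_{f,\sigma}$, the following two statements hold.*

1. *The estimator (2) satisfies*
$$
\mathbb E\left[1\wedge\frac{\big|\widehat T-\|\varepsilon\|^2\big|}{\sigma^2\sqrt n}\right]\le C\Delta .
$$
2. *The law of $(\widetilde Y,\widetilde\sigma)$ is within $C\Delta$, in total variation, of the law of a pair $(f+\sigma^*Z^*,\sigma^*)$. Here $Z^*$ is standard Gaussian, and $\sigma^*$ is independent of $Z^*$ with $\sigma\le\sigma^*\le\sigma\exp(2n^{-1/3})$.*

The second statement is a comparison in the sense of Le Cam. For every procedure $\mathcal D$ and every loss $L$ with values in $[0,1]$, it gives
$$
\mathbb E_{f,\sigma}L\big(\beta_0,\mathcal D(\widetilde Y,\widetilde\sigma)\big)\le\sup_{\sigma\le s\le\sigma\exp(2n^{-1/3})}\mathbb E_{f,s}L\big(\beta_0,\mathcal D(Y,s)\big)+C\Delta.\tag{4}
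$$
The first statement shows that $\widehat T/n$ is as efficient as if $f$ were known. If $\Delta\to0$, then $\sqrt n\,(\widehat T/(n\sigma^2)-1)$ converges in law to $\mathcal N(0,2)$.

When $d$ is proportional to $n$, or $b$ to $\sqrt n$, Step 1 alone still transfers every guarantee that holds with high probability.

**Theorem 3.2.** *Assume (R), and assume that $\widehat V$ screens $(f,\sigma)$ with parameters $(d,b,\eta)$, where $d\le(1-\delta)n$ and $b\le\sqrt n/\delta$. Let $\mathcal D$ be a procedure and $\mathcal A$ a set of outputs, which may depend on $(\beta_0,\sigma)$. Suppose that $\mathbb P_{f,s}(\mathcal D(Y,s)\notin\mathcal A)\le\eta$ for all $s\in I_\sigma$. Then, under $\mathbb P_{f,\sigma}$, a perturbed call to $\mathcal D$ at level $\widehat\sigma$ on the input $Y$ falls outside $\mathcal A$ with probability at most $C(\eta^c+e^{-cn})$.*

**Sharpness.** The pairs of Proposition 2.1 are screened by the span of the first $k$ coordinates, with parameters $(k,0,0)$. They are also screened by $\{0\}$, with parameters $(0,3z\sqrt n,0)$. A simulation with vanishing error would give a selector with error probability at most $\Phi(-z)+o(1)$, which the proposition excludes. So neither $d=o(n)$ nor $b=o(\sqrt n)$ can be relaxed in Theorem 3.1. With $\gamma=1$ and $z\to\infty$ slowly, the same example shows that consistency may be lost when $d/n\to1$ or $b/\sqrt n\to\infty$.

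**Unreliable procedures.** When $d=o(n)$, a probability of success bounded away from zero is enough. The reason is the following lemma, applied to the sum of the subspaces returned by several calls.

**Lemma 3.3.** *For all $\pi,\eta\in(0,1)$ there is an integer $M$, depending only on $(\delta,\pi,\eta)$, with the following property. Take any procedure, and declare any set of its outputs successful. Suppose that, under $\mathbb P_{f,s}$, a perturbed call at level $s$ on the input $Y$ succeeds with probability at least $\pi$. Then, among $M$ such calls with the same $Y$ and independent perturbations, at least one succeeds with probability at least $1-\eta$.*

## 4. Support estimation

### 4.1. Arbitrary selectors

A selector that finds the support also finds a subspace containing $f$. It can therefore serve as its own screening procedure, and no screening assumption is needed.

**Theorem 4.1.** *Let $\mathbf X$ be any design and $\widehat{\mathcal J}(y,s)$ any selector. There are randomized selectors $\widetilde{\mathcal J}_1,\widetilde{\mathcal J}_2$, computed from $(Y,\mathbf X,\delta,\sigma_-)$ with at most $C\sqrt n\log(e+\|Y\|/\sigma_-)$ calls to $\widehat{\mathcal J}$, that have the following properties. For any $\beta_0$ and any $\sigma$ satisfying (R), put*
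$$
\eta_0=\sup_{s\in I_\sigma}\mathbb P_{f,s}\big(\widehat{\mathcal J}(Y,s)\ne\operatorname{supp}\beta_0\big).
$$

1. *If $n\ge C$ and $\|\beta_0\|_0\le cn$, then*
$$
\mathbb P_{f,\sigma}\big(\widetilde{\mathcal J}_1\ne\operatorname{supp}\beta_0\big)\le\eta_0+\delta .
$$
2. *If $\|\beta_0\|_0\le(1-\delta)n$, then*
$$
\mathbb P_{f,\sigma}\big(\widetilde{\mathcal J}_2\ne\operatorname{supp}\beta_0\big)\le C\big(\eta_0^{\,c}+e^{-cn}\big).
$$

The bounds hold at each $\beta_0$ separately, so any adaptivity of $\widehat{\mathcal J}$ to the sparsity or to the signal strength is inherited. A polynomial-time selector remains polynomial-time as long as $\log(\|Y\|/\sigma_-)$ is polynomial.

This does not contradict the impossibility of variance estimation in ultra-high dimension. By Theorem 3.1, when $k=o(n)$ and (R) holds, the variance can be estimated efficiently on any set of signals whose supports are consistently recoverable with known variance throughout $I_\sigma$. The impossibility is due to the other signals.

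### 4.2. Minimax thresholds

Let $\boldsymbol B[k,a]$ be the set of vectors with at most $k$ non-zero coordinates, all of absolute value at least $a$. With infima over randomized selectors, define
$$
\mathbf E^{\rm known}[k,a,\mathbf X]=\inf_{\widehat{\mathcal J}}\ \sup_{\beta_0\in\boldsymbol B[k,a]}\mathbb P_{f,1}\big(\widehat{\mathcal J}\ne\operatorname{supp}\beta_0\big),
$$
$$
\mathbf E^{\rm unknown}[k,a,\mathbf X]=\inf_{\widehat{\mathcal J}}\ \sup_{\sigma>0}\ \sup_{\beta_0\in\boldsymbol B[k,a\sigma]}\mathbb P_{f,\sigma}\big(\widehat{\mathcal J}\ne\operatorname{supp}\beta_0\big).
$$

**Corollary 4.2.** *If $n\ge C$, $k\le cn$ and $p\le\exp(e^{cn})$, then for every design $\mathbf X$ and every $a>0$,*
$$
\mathbf E^{\rm known}[k,(1+\delta)a,\mathbf X]\le\mathbf E^{\rm unknown}[k,(1+\delta)a,\mathbf X]\le\mathbf E^{\rm known}[k,a,\mathbf X]+\delta .
$$

No bound on $\sigma$ is given here. The proof computes one by an exhaustive search.

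When $k=o(n)$ and $\log\log p=o(n)$, the signal strength needed for exact recovery is thus the same with known and with unknown variance, leading constant included. This applies where the threshold has been computed, as in the sequence model [7]. It applies equally to designs for which it has not.

## 5. Inverse problem

Under screening, Theorems 3.1 and 3.2 already transfer guarantees on $\widehat\beta-\beta_0$, for any design. We now drop the screening assumption and restrict the loss instead.

Let $N$ be a non-zero seminorm on $\mathbb R^n$, and set
$$
w=\mathbb E\,N(Z),\qquad \ell=\max_{\|y\|\le1}N(y).
$$
The mean loss of the estimator $Y$ is $w\sigma$. If $\mathbf X$ is injective and $|\cdot|$ is a norm on $\mathbb R^p$, the choice $N(y)=|\mathbf X^+y|$ gives the loss $|\widehat\beta-\beta_0|$, and $w\sigma$ is the mean loss of least squares.

**Theorem 5.1.** *Let $\widehat f(y,s)$ be a procedure with values in $\mathbb R^n$. Let $0<\sigma_-\le\sigma_+$ and $\Lambda=\log(e\sigma_+/\sigma_-)$. There is a randomized estimator $\widetilde f$, computed from $(Y,N,\delta,\sigma_-,\sigma_+)$ with at most $C\sqrt n\,\Lambda^2$ calls to $\widehat f$, that has the following property. Suppose that $\sigma\in[\sigma_-,\sigma_+]$, that $0\le\rho\le(1-\delta)w$, and that*
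$$
\mathbb P_{f,s}\big(N(\widehat f(Y,s)-f)\le\rho s\big)\ge\delta\qquad\text{for all }s\in[\sigma,C\sigma].
$$
*Then, with $\mathbb P_{f,\sigma}$-probability at least $1-\delta$,*
$$
N(\widetilde f-f)\le C\Big(\rho+\ell\sqrt{\log(2n\Lambda)}\Big)\sigma .
$$

The estimator is described in Appendix D. It does not use $\rho$. The remainder is the noise on a single linear functional, multiplied by a logarithmic factor. The threshold $w$ is the right one for every seminorm for which this remainder is negligible.

**Proposition 5.2.** *Let $\delta\le1/4$, and take any sequence of seminorms with $w/(\ell\sqrt{\log n})\to\infty$. For these seminorms, Theorem 5.1 is false if the condition $\rho\le(1-\delta)w$ is replaced by $\rho\le(1+\delta)w$.*

For the Euclidean norm, $w^2\sim n$. The boundary found in [15] for prediction, where the known-variance risk reaches the order $n\sigma^2$, thus has an analogue for all these losses.

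## 6. Extensions

**Other sparsity patterns.** The proof of Theorem 4.1 uses only that the correct answer determines a subspace containing $f$. It applies unchanged to the recovery of the signs of $\beta_0$, of the active groups under group-sparsity, and of the change-points under variation-sparsity. The dimension of the subspace then replaces $\|\beta_0\|_0$.

**What is not covered.** The proofs need Gaussian noise. Approximate support recovery, and losses on $\beta_0$ for non-injective designs, are covered only under screening. The constants have not been optimized, and we make no claim about performance at small sample sizes.

## Appendix A. Gaussian tools

We write $\chi^2_m(\lambda)$ for a chi-square variable with $m$ degrees of freedom and non-centrality $\lambda$. It is stochastically larger than $\chi^2_m$. For $t,x\ge0$, Lemma 8.1 in [4] gives
$$
\mathbb P\big(\chi^2_m\le m(1-t)\big)\le e^{-mt^2/4},\qquad
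\mathbb P\big(\chi^2_m(\lambda)\ge m+\lambda+2\sqrt{(m+2\lambda)x}+2x\big)\le e^{-x}.\tag{5}
$$

**Lemma A.1.** *Let $Y\sim\mathbb P_{f,\sigma}$, $\tau>0$, $U=Y+\tau Z$ and $\nu^2=\sigma^2+\tau^2$. The vector $W=(\sigma Z-\tau\varepsilon/\sigma)/\nu$ is standard Gaussian and independent of $U$, and*
$$
Z=\frac\tau{\nu^2}(U-f)+\frac\sigma\nu W,\qquad \varepsilon-\frac{\sigma^2}\tau Z=-\frac{\sigma\nu}\tau W .
$$

*Proof.* The pair $(U,W)$ is Gaussian, its cross-covariance is zero, and $W$ has covariance $I_n$. The identities follow by substitution. ∎

In particular, $W$ is independent of everything that is computed from $U$ and fresh randomness.

**Lemma A.2.** *Let $A$ be an event that depends on $Y$ and on independent randomness. If $|\log(s'/s)|\le u/\sqrt n\le1/8$, then $\mathbb P_{f,s'}(A)\le e^{2u^2}\,\mathbb P_{f,s}(A)^{1/2}$.*

*Proof.* Put $\theta=s'^2/s^2-1$, so that $|\theta|\le2.3\,u/\sqrt n\le0.29$. Under $\mathbb P_{f,s}$, the likelihood ratio has second moment $(1-\theta^2)^{-n/2}\le e^{4u^2}$. The claim follows from the Cauchy–Schwarz inequality. ∎

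*Proof of Lemma 3.3.* Let $h(y)$ be the probability that a perturbed call on the input $y$ succeeds. If $h\equiv1$, there is nothing to prove. Otherwise $0<h<1$ everywhere.

By the Neyman–Pearson lemma, $\Phi^{-1}\circ h$ is $1/(\alpha s)$-Lipschitz; this is the argument of randomized smoothing [10]. Hence $\Phi^{-1}(h(Y))$ is a $1/\alpha$-Lipschitz function of a standard Gaussian vector.

Since $\mathbb Eh(Y)\ge\pi$, we have $\mathbb P(h(Y)\ge\pi/2)\ge\pi/2$. Gaussian concentration then gives a number $h_0>0$, depending only on $(\delta,\pi,\eta)$, such that $\mathbb P(h(Y)<h_0)\le\eta/2$. The calls are independent given $Y$, so it suffices to choose $M$ with $(1-h_0)^M\le\eta/2$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

We may assume that $n\ge C$, since both theorems are trivial otherwise. Theorem 3.1 is also trivial if $d>n/2$ or $b>\sqrt n$. We therefore assume throughout that $d\le(1-\delta)n$ and $b\le\sqrt n/\delta$. Put
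$$
u=\min\Big\{\tfrac14\sqrt{\log(1/\eta)},\ \tfrac\delta8\sqrt n\Big\}.
$$
Then $\eta\le e^{-16u^2}$. Moreover, $e^{-cu^2}\le\eta^{c'}+e^{-c'n}$ for some $c'>0$ that depends on $c$ and $\delta$.

We write the points of $\mathbb G$ as $s=\sigma e^{v/\sqrt n}$ and call $v$ the *index* of $s$. Consecutive indices differ by one. The index of $\widehat\sigma$ is denoted by $\widehat v$. We say that $s$ is *close* if $|v|\le u$. There are at most $2u+1$ close points.

Consider a perturbed call on the input $Y$ at a fixed close level $s$. The declared level $s'=s\sqrt{1+\delta}$ lies in $I_\sigma$. The actual level $\nu=(\sigma^2+\delta s^2)^{1/2}$ satisfies $|\log(\nu/s')|\le u/\sqrt n$. Lemma A.2 therefore gives the following fact.

**(F)** *An event of probability at most $\eta$ under the declared level has actual probability at most $e^{-6u^2}$. In particular, the output $V$ of a perturbed call to $\widehat V$ at a close level satisfies $\operatorname{dist}^2(f,V)\le4b\sigma^2$, except with probability at most $e^{-6u^2}$.*

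### B.1. Analysis of Step 1

**Lemma B.1.** *We have $\mathbb P(\widehat v\le-v)\le Ce^{-cv^2}$ for $0\le v\le\sqrt n$, and $\mathbb P(\widehat v\ge v)\le Ce^{-cv^2}$ for $0\le v\le u$. The first bound uses only (R) and the bound on $d$.*

*Proof.* Fix $s\in\mathbb G$ and apply Lemma A.1 with $\tau=\alpha s$. Since $PU=0$,
$$
PZ=\frac\sigma\nu\Big(PW-\frac\tau{\sigma\nu}Pf\Big).
$$
The vector $W$ is independent of $(U,V)$. Given $(U,V)$, the variable $K=\nu^2\|PZ\|^2/\sigma^2$ is therefore $\chi^2_m(\lambda)$, with
$$
m\ge n-d-1\ge\delta n/2,\qquad\lambda\le\operatorname{dist}^2(f,V)/\sigma^2 .
$$
With $a=\delta/(1+\delta)$, the test (1) reads
$$
K\le m\big[1+a\,(s^2/\sigma^2-1)\big].\tag{6}
$$

*Lower tail.* By (5) and (6), a point of index $v'<0$ is accepted with probability at most $\exp(-c_1\min\{v'^2,n\})$, whatever $\lambda$ is. Here $c_1$ depends on $\delta$ only. The scan can also stop below $\sigma$ if $\|Y\|<\sigma$, which has probability at most $\mathbb P(\chi^2_n\le1)$. Hence
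$$
\mathbb P(\widehat v\le-v)\le\sum_{i\ge0}e^{-c_1(v+i)^2}+\big(1+\sqrt n\log(\sigma/\sigma_-)\big)e^{-c_1n}+\mathbb P(\chi^2_n\le1).
$$
If the constant in (R) is at most $c_1/2$, this is at most $Ce^{-cv^2}$.

*Upper tail.* We may assume that $v\ge16/(a\delta^2)$. Take the point of $\mathbb G$ with index $v'\in[v-1,v)$. It is close and larger than $\sigma_-$, and its acceptance implies $\widehat v<v$. At this point, the right side of (6) is at least $m+a\delta v\sqrt n/2$.

By (F), except with probability $e^{-6u^2}\le e^{-6v^2}$, we have $\lambda\le4\sqrt n/\delta\le a\delta v\sqrt n/4$. Rejection then forces $K\ge m+\lambda+a\delta v\sqrt n/4$. Since $v\le\sqrt n$ and $\lambda\le n$, (5) bounds the conditional probability of this event by $e^{-cv^2}$. ∎

*Proof of Theorem 3.2.* If the final call falls outside $\mathcal A$, then either $\widehat\sigma$ is not close or the call fails at one of the close levels. By Lemma B.1 and (F), this has probability at most $Ce^{-cu^2}+(2u+1)e^{-6u^2}$. ∎

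### B.2. Proof of the first part of Theorem 3.1

We choose the unit so that $\sigma=1$, and we put $T_0=\|\varepsilon\|^2$. Fix a close point $s$ of index $v$, and let $\widehat T_s$ be the statistic (2) computed at this deterministic level.

Write $\Pi=\Pi_V$, $D=\dim V$, $h=f-\Pi f$ and $h'=f-\Pi_{V'}f$. Let $\Omega_s$ be the event on which $\|h\|^2\le4b$ and $\|h'\|^2\le4b$. By (F), $\mathbb P(\Omega_s^c)\le2e^{-6u^2}$.

We have $H-\widehat f=(I-\Pi)(H-f)+h$ and $Y-H=sZ/\alpha$. Expanding the squares in (2) gives
$$
\widehat T_s-T_0=\Big[s^2(1+\delta^{-1})D-\|\Pi(H-f)\|^2\Big]+\Big[\|h\|^2+2\langle H-f,h\rangle\Big]-\frac{2s}\alpha\langle Z,\widehat f\,'-f\rangle.\tag{7}
$$
By Lemma A.1 with $\tau=\alpha s$,
$$
H-f=\zeta+\theta Z,\qquad\zeta=\varepsilon-Z/\tau,\qquad\theta=(1-s^2)/\tau .
$$
Here $\zeta\sim\mathcal N(0,\varsigma^2I_n)$ is independent of $V$, and $\varsigma^2=1+\tau^{-2}\le C$. Both $|\theta|$ and $|s^2(1+\delta^{-1})-\varsigma^2|$ are at most $C|v|/\sqrt n$. In particular, $r=|\theta|\,\|Z\|$ has $L^4$ norm at most $C|v|$. We now bound the three terms of (7) in $L^2$ on $\Omega_s$.

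- The first term is at most
$$
C|v|\sqrt d+\big|\,\|\Pi\zeta\|^2-\varsigma^2D\,\big|+2r\|\Pi\zeta\|+r^2
$$
in absolute value. Given $V$, $\|\Pi\zeta\|^2$ is distributed as $\varsigma^2\chi^2_D$. So the $L^2$ norm is at most $C(1+|v|)^2(1+\sqrt d)$.

- For the second term, $|\langle H-f,h\rangle|\le|\langle\zeta,h\rangle|+r\|h\|$, and $\zeta$ is independent of $h$. On $\{\|h\|^2\le4b\}$, the $L^2$ norm is at most $4b+C(1+|v|)\sqrt b$.

- For the third term, $\widehat f\,'-f=\Pi_{V'}(H'-f)-h'$. On $\{\|h'\|^2\le4b\}$, this vector has $L^2$ norm at most $C(\sqrt d+|v|+\sqrt b)$. The vector and the event are independent of $Z$, so the same bound holds for the inner product with $Z$.

Altogether,
$$
\mathbb E\big[(\widehat T_s-T_0)^2\mathbf 1_{\Omega_s}\big]^{1/2}\le C(1+|v|)^2(1+\sqrt d+b).
$$
By Lemma B.1, $\mathbb P(\widehat\sigma=s)\le Ce^{-cv^2}$. We split according to the value of $\widehat\sigma$ and apply the Cauchy–Schwarz inequality at each close point. This gives
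$$
\mathbb E\Big[1\wedge\frac{|\widehat T-T_0|}{\sqrt n}\Big]\le Ce^{-cu^2}+2(2u+1)e^{-6u^2}+C\,\frac{1+\sqrt d+b}{\sqrt n}\sum_{s\text{ close}}(1+|v|)^2e^{-cv^2/2}.
$$
The last sum is bounded by a constant, so the right side is at most $C\Delta$. ∎

### B.3. Proof of the second part of Theorem 3.1

We keep $\sigma=1$ and put $\kappa=n^{-1/3}$.

**Lemma B.2.** *If $n\ge5$, $Q\sim\chi^2_n$ and $\psi$ is bounded and Lipschitz, the laws of $Q+\psi(Q)$ and $Q$ are within $C(\|\psi\|_\infty/\sqrt n+\|\psi'\|_\infty)$ in total variation.*

*Proof.* We may assume that $\|\psi'\|_\infty\le1/2$. For $t\in[0,1]$, the map $\Psi_t(y)=y+t\psi(y)$ is then an increasing bijection. If $q$ is the density of $Q$, the distance equals $\frac12\int|q(\Psi_1)\Psi_1'-q|$.

The derivative of $q(\Psi_t)\Psi_t'$ with respect to $t$ is $q'(\Psi_t)\Psi_t'\psi+q(\Psi_t)\psi'$. Its $L^1$ norm is at most $\|\psi\|_\infty\|q'\|_1+2\|\psi'\|_\infty$. By unimodality, $\|q'\|_1=2\max q\le C/\sqrt n$. ∎

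*Replacing $\widehat T$ by $T_0$.* Consider the event
$$
\Omega=\big\{|\log(T_0/n)|\le\kappa,\ |\widehat T-T_0|\le\sqrt n\big\}.
$$
By (5) and the first part of the theorem, $\mathbb P(\Omega^c)\le C\Delta$. Condition on a value of $(Y,\widehat T)$ in $\Omega$. The output (3) is a function of $S$ and of the pair $(\log\widetilde\sigma^2,\ \widetilde\sigma^2Q-\widehat T)$.

The first coordinate of this pair is uniform on an interval of length $\kappa$. Replacing $\widehat T$ by $T_0$ shifts the interval by at most $C|\widehat T-T_0|/n$. Given $\widetilde\sigma$, the replacement amounts to shifting $Q$ by at most $C|\widehat T-T_0|$. By Lemma B.2, the conditional law of the output changes by at most $C|\widehat T-T_0|/\sqrt n$. After integration, the replacement costs at most $C\Delta$ in total variation.

*The case $\widehat T=T_0$.* Condition on $(T_0,\widetilde\sigma)$. The vector $\widetilde Y-f$ is rotation invariant. Its distance to $\mathcal N(0,\widetilde\sigma^2I_n)$ therefore equals the distance between $\|\widetilde Y-f\|^2/\widetilde\sigma^2$ and $\chi^2_n$.

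Put $q_0=T_0/\widetilde\sigma^2=ne^{-\kappa G}$ and $\omega=\langle\varepsilon,S\rangle/\widetilde\sigma$. The variable $\omega$ is independent of $Q$, and $\mathbb E\omega^2=q_0/n\le1$. Let $I=[n-\kappa n/4,\,n+\kappa n/4]$. When $Q\in I$, we have $\kappa n/4\le Q-q_0\le3\kappa n$ and
$$
\|\widetilde Y-f\|^2/\widetilde\sigma^2=Q+2\omega\sqrt{Q-q_0}.
$$
Given $\omega$, apply Lemma B.2 to $\psi(y)=2\omega\sqrt{y-q_0}$ on $I$, extended continuously by constants outside $I$. The distance is at most
$$
\mathbb P(Q\notin I)+C\,\mathbb E|\omega|\,\Big(\sqrt\kappa+\frac1{\sqrt{\kappa n}}\Big)\le Cn^{-1/6}.
$$
Finally, $1\le\widetilde\sigma^2\le e^{3\kappa}$ whenever $|\log(T_0/n)|\le\kappa$. We take for $\sigma^*$ the projection of this $\widetilde\sigma$ onto $[1,e^{2\kappa}]$. ∎

## Appendix C. Proofs for support estimation

### C.1. Proof of Theorem 4.1

For an integer $k$, let $\widehat V_k(y,s)$ be the span of the columns of $\mathbf X$ indexed by $\widehat{\mathcal J}(y,s)$ if this set has at most $k$ elements, and $\{0\}$ otherwise. If $\|\beta_0\|_0\le k$, then $\widehat V_k$ screens $(f,\sigma)$ with parameters $(k,0,\eta_0)$.

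For the second statement, take $k=\lfloor(1-\delta)n\rfloor$ and apply Theorem 3.2 with $\mathcal D=\widehat{\mathcal J}$ and $\mathcal A=\{\operatorname{supp}\beta_0\}$.

For the first statement, put $\delta'=\delta/3$, and let $c',C'$ be the constants of Theorem 3.1 for $\delta'$. We make the following choices, in this order:

- $\eta$ such that $C'\eta^{c'}\le\delta/3$;
- $M$ given by Lemma 3.3 for $(\delta',\delta,\eta)$;
- $k=\lfloor cn\rfloor$, with $c\le c'$ so small that $Mc\le1/2$ and $C'\sqrt{Mc}\le\delta/3$.

Let $\overline V(y,s)$ be the sum of the subspaces returned by $M$ perturbed calls to $\widehat V_k$ at level $s$ on the input $y$, with $\delta'$ in place of $\delta$. Run the scheme with $\overline V$ and $\delta'$, and set $\widetilde{\mathcal J}_1=\widehat{\mathcal J}(\widetilde Y,\widetilde\sigma)$.

If $\eta_0>1-\delta$, the claim is trivial. Otherwise, let $s\in[\sigma,(1+\delta')\sigma]$. Then $s\sqrt{1+\delta'}\in I_\sigma$. Under $\mathbb P_{f,s}$, each of the $M$ calls therefore returns a subspace containing $f$ with probability at least $\delta$. By Lemma 3.3, $\overline V$ screens $(f,\sigma)$ with parameters $(Mk,0,\eta)$ on the window associated with $\delta'$.

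For $n\ge C$, the total variation bound of Theorem 3.1 is then at most $\delta$, and $\sigma^*\in I_\sigma$. Inequality (4) concludes the proof. ∎

### C.2. Proof of Corollary 4.2

The first inequality follows by restricting to $\sigma=1$. For the second, take a selector $\widehat{\mathcal J}_0$ within $\delta/4$ of the infimum that defines $\mathbf E^{\rm known}[k,a,\mathbf X]$, and set $\widehat{\mathcal J}(y,s)=\widehat{\mathcal J}_0(y/s)$. If $\beta_0\in\boldsymbol B[k,(1+\delta)a\sigma]$ and $s\in I_\sigma$, then $\beta_0/s\in\boldsymbol B[k,a]$.

Apply the first part of Theorem 4.1 with $\delta/2$ and with $\sigma_-=\sigma/(22\sqrt p)$. Condition (R) holds by the assumption on $p$. The resulting error probability is at most $\mathbf E^{\rm known}[k,a,\mathbf X]+3\delta/4$.

This choice of $\sigma_-$ depends on $\sigma$. We replace it by
$$
\widehat\sigma_-=\frac1{4\sqrt n}\min_{|\mathcal J|\le k}\operatorname{dist}\big(Y,\operatorname{range}\mathbf X_{\mathcal J}\big).
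$$
We have $\widehat\sigma_-\le\|\varepsilon\|/(4\sqrt n)\le\sigma/3$, except with probability $e^{-cn}$.

For the lower bound, let $m=\lceil n/2\rceil$ and assume $k\le n/4$. The minimum involves at most $(2p)^k$ distances, whose squares are stochastically larger than $\sigma^2\chi^2_m$. We use the Chernoff bound $\mathbb P(\chi^2_m\le tm)\le(et)^{m/2}$ with $t=1/(2e^2p)$. It gives $\widehat\sigma_-\ge\sigma_-$, except with probability $e^{-n/4}$.

Run the scans started at $\sigma_-$ and at $\widehat\sigma_-$ with the same randomness at each grid point. When $\sigma_-\le\widehat\sigma_-\le\sigma/3$, they return the same $\widehat\sigma$ unless the first one stops below $\sigma/3$. By Lemma B.1, this has probability at most $Ce^{-cn}$.

The only other use of $\sigma_-$ is the default output when $\widehat T\le0$. The proof of Theorem 3.1 does not depend on that output, since this event lies outside $\Omega$. The replacement thus costs at most $Ce^{-cn}\le\delta/4$. ∎

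## Appendix D. Proof of Theorem 5.1

### D.1. The estimator

Let $t=C_1\ell\sqrt{\log(2n\Lambda)}$. The constants $C_1\ge1$ and $M$ are chosen below. If $t\ge\delta w/80$, return $\widetilde f=Y$. Otherwise, proceed as follows.

**Candidates.** For each power of two $\tau\in[\sigma_-,16\sigma_+/\delta]$, put $U_\tau=Y+\tau Z_\tau$. For each $s\in\mathbb G\cap[\sigma_-,64\sigma_+/\delta]$, make $M$ perturbed calls to $\widehat f$ at level $s$ on the input $U_\tau$. Their outputs are the candidates with label $(\tau,s)$.

**Noise level.** For a candidate $F$ with label $(\tau,s)$, put
$$
R=\frac{N\big(Z_\tau-\tau s^{-2}(U_\tau-F)\big)}{w-t}.
$$
Let $\psi(R)=R/\sqrt{1-R^2}$ if $R<1$, and $\psi(R)=\infty$ otherwise. Let $\widehat\sigma$ be the minimum of $\tau\psi(R)$ over all candidates, projected onto $[\sigma_-,\sigma_+]$.

**Selection.** For each $\tau$ and each pair $F,F'$ of candidates with this $\tau$, choose measurably a vector $g$ such that $|\langle g,\cdot\rangle|\le N$ and $\langle g,F-F'\rangle=N(F-F')$. Let $\Gamma_\tau$ be the set of these vectors.

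Now take the power of two $\tau\in[\widehat\sigma,2\widehat\sigma)$ and put $H=Y-\widehat\sigma^2Z_\tau/\tau$. Return a candidate $\widetilde f$ with this $\tau$ that minimizes $\max_{g\in\Gamma_\tau}|\langle g,H-F\rangle|$. This is the minimum-distance rule of [11, 16].

### D.2. Analysis

The function $N$ is $\ell$-Lipschitz, so $\mathbb P(|N(Z)-w|>t)\le2e^{-t^2/(2\ell^2)}$. If $t\ge\delta w/80$ and $C_1$ is large, then $N(Y-f)\le(w+t)\sigma\le Ct\sigma$ with probability at least $1-\delta$.

Assume from now on that $t<\delta w/80$. Since $\ell\le t$ and $w\le\ell\sqrt n$, this implies $n\ge64$. For each $\tau$, let $\nu_\tau$ and $W_\tau$ be as in Lemma A.1. Put $\rho'=\rho\sqrt{1+\delta}$, so that $\rho'\le(1-\delta/2)w$. Let $C_2\ge16/\delta$ be a constant, specified after (8). Consider the following events.

- **(a)** For every $\tau$, the three numbers $N(Z_\tau)$, $N(W_\tau)$ and $N(U_\tau-f)/\nu_\tau$ are at most $w+t$.
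- **(b)** Every candidate satisfies $R\ge\sigma/\nu_\tau$.
- **(c)** For every $\tau$ and every $g\in\Gamma_\tau$, we have $|\langle g,W_\tau\rangle|\le t$.
- **(d)** For every $\tau\in[\sigma,C_2\sigma]$ used by the estimator, some candidate $F_\tau$ with label $(\tau,s_\tau)$ satisfies $N(F_\tau-f)\le\rho's_\tau$. Here $s_\tau$ is the first point of $\mathbb G$ not smaller than $\nu_\tau$.

The vector $W_\tau$ is independent of $U_\tau$ and of the candidates with this $\tau$. Given these, the vector in the numerator of $R$ is $(\sigma/\nu_\tau)W_\tau$ plus a constant. Anderson's inequality [1] states that translating a symmetric convex set cannot increase its centered Gaussian measure. So each inequality in (b) fails with probability at most $\mathbb P(N(Z)<w-t)$. For (c), note that $\|g\|\le\ell$.

Hence (a), (b) and (c) consist of at most $CM^2(n\Lambda)^3$ inequalities, each of which fails with probability at most $2(2n\Lambda)^{-C_1^2/2}$.

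Event (d) concerns a bounded number of values of $\tau$. Given $\eta>0$, take $M$ from Lemma 3.3 with $\pi=\delta$. By Lemma A.2 with $u=1$, each of these values fails with probability at most $e^2\sqrt\eta$.

We choose $\eta$, then $M$, then $C_1$, so that the four events hold together with probability at least $1-\delta$. We work on their intersection.

*The noise level.* Since $\tau\psi(\sigma/\nu_\tau)=\sigma$, event (b) gives $\widehat\sigma\ge\sigma$.

For the upper bound, take $\tau\in[8\sigma/\delta,16\sigma/\delta)$ and write $\nu=\nu_\tau$, $s=s_\tau$. By Lemma A.1,
$$
Z_\tau-\frac\tau{s^2}(U_\tau-F_\tau)=\frac\sigma\nu W_\tau+\Big(\frac\tau{\nu^2}-\frac\tau{s^2}\Big)(U_\tau-f)+\frac\tau{s^2}(F_\tau-f).
$$
The seminorms of the three terms are at most $\frac\sigma\nu(w+t)$, $\ 2(w+t)/\sqrt n\le4t$, and $\rho'$. This candidate therefore has
$$
R\le\frac\sigma\nu+\frac{\rho'+9t}w\le1-\frac\delta4 .
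$$
The function $\psi$ is Lipschitz on $[0,1-\delta/4]$. Consequently,
$$
\sigma\le\widehat\sigma\le\sigma\Big(1+C_3\frac{\rho+t}w\Big),\tag{8}
$$
where $C_3$ depends on $\delta$ but not on $C_1$, $C_2$ or $M$. We set $C_2=\max\{16/\delta,\,2+4C_3\}$.

*The selection.* By (8), the value of $\tau$ used in the selection lies in $[\sigma,C_2\sigma]$. By Lemma A.1,
$$
H-f=-\frac{\sigma\nu_\tau}\tau W_\tau-\frac{\widehat\sigma^2-\sigma^2}\tau Z_\tau .
$$
Events (a) and (c), together with (8), give $|\langle g,H-f\rangle|\le C(\rho+t)\sigma$ for every $g\in\Gamma_\tau$. By the definitions of $\Gamma_\tau$ and $\widetilde f$,
$$
N(\widetilde f-F_\tau)\le2\max_{g\in\Gamma_\tau}|\langle g,H-F_\tau\rangle|\le C(\rho+t)\sigma+2N(F_\tau-f).
$$
Event (d) gives $N(F_\tau-f)\le C\rho\sigma$, and the triangle inequality concludes the proof. ∎

## Appendix E. Proofs of the lower bounds

### E.1. Proof of Proposition 2.1

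Let $d=k-1$, $B=\{1,\dots,d\}$ and $\vartheta=2z\sqrt{2/d}$. Define
$$
\widehat{\mathcal J}(y,s)=\begin{cases}B\cup\{k\}&\text{if }\|y_B\|^2-ds^2>z\sqrt{2d},\\ B&\text{otherwise.}\end{cases}
$$
The set $\Theta_n$ contains pairs of two types.

- **Type 0** is the single pair with $\beta_0=n^{-1}\mathbf 1_B$ and $\sigma^2=\sigma_0^2:=1+\vartheta d/n$.
- **Type 1** consists of the pairs with $\sigma=1$, support $B\cup\{k\}$, $\beta_{0,k}=1/n$ and $\big|\,\|\beta_{0,B}\|^2-d\vartheta\,\big|\le d^{1/4}$.

Under $\mathbb P_{f,s}$, the statistic $(\|Y_B\|^2-ds^2)/\sqrt{2d}$ is asymptotically $\mathcal N(0,s^4)$ for type 0 and $\mathcal N(2z,s^4)$ for type 1. The convergence is uniform over $\Theta_n$ and over $s\in[1,3]$. Since $\sigma_0\to1$, the first claim follows.

For the second claim, draw $\beta_{0,B}$ from $\mathcal N(0,\vartheta I_d)$ and set the other coordinates and $\sigma$ as in type 1. The resulting pair is of type 1 with probability tending to one. Up to $o(1)$ in total variation, the marginal law of $Y$ is $\mathcal N(0,\operatorname{diag}((1+\vartheta)I_d,I_{n-d}))$, while its law under type 0 is $\mathcal N(0,\sigma_0^2I_n)$.

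Write the ratios of the coordinate variances as $1+\theta_i$. Then $\max_i|\theta_i|\to0$ and
$$
\frac12\sum_i\theta_i^2=\frac{\vartheta^2d\,(1-d/n)}{2\sigma_0^4}\longrightarrow\mu^2:=4z^2(1-\gamma).
$$
By a Taylor expansion and the central limit theorem, the log-likelihood ratio converges to $\mathcal N(-\mu^2/2,\mu^2)$ under type 0. The average of the two error probabilities of any test is therefore at least $\Phi(-\mu/2)-o(1)$. The two types have different supports, so the same bound holds for any selector. ∎

### E.2. Proof of Proposition 5.2

Suppose that the modified statement holds with a constant $C\ge1$. Take
$$
A=4C,\qquad \sigma_-=1,\qquad \sigma_+=\sqrt{1+A^2},\qquad \widehat f(y,s)=y\,\mathbf 1\{\|y\|^2>2ns^2\},
$$
and let $n$ be large.

At $(0,\sigma_+)$, the hypothesis holds with $\rho=0$. Hence $N(\widetilde f)=o(w)$ with probability at least $3/4$.

At $(f,1)$ with $\|f\|^2\ge A^2n/2$, we have $\widehat f(Y,s)=Y$ with probability tending to one, uniformly in $s\in[1,C]$. The hypothesis then holds with $\rho=(1+\delta)w$. Hence $N(\widetilde f-f)\le2Cw$ with probability at least $3/4$.

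Now draw $f$ from $\mathcal N(0,A^2I_n)$ and take $\sigma=1$. The marginal law of $Y$ is $\mathbb P_{0,\sigma_+}$. Both conclusions thus hold together with probability at least $1/2-o(1)$, and they imply $N(f)\le3Cw$. But $N(f)/w\to A=4C$ in probability, which is a contradiction. ∎
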